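\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mcs}{\mathcal{S}}
\newcommand{\mcm}{\mathcal{M}}
\newcommand{\mcl}{\mathcal{L}}
\newcommand{\td}{\,\mathrm{d}}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sinc}{sinc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Phase Transitions in the Well-Posedness of\\ Multivariate Frequency Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
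Estimating $M$ frequencies in $d$ variables from samples in a ball of radius $N$ is uniformly well-posed if their separation $\alpha/N$ is large enough. We determine how the problem degrades when it is not. There are $d$ thresholds $1=\Omega_1<\dots<\Omega_d$, and for $\alpha$ between $\Omega_{k-1}$ and $\Omega_k$ the logarithm of the worst-case condition number of sparse sums is of exact order $M^{1/k}$. In particular, Abbe's limit $1/N$ is, in every dimension, precisely the point at which exponential ill-conditioning ends. Above it the condition number is at most $e^{C\sqrt M}$, and it is bounded independently of $M$ if the frequencies are locally sparse. For Vandermonde matrices with nodes separated in the maximum norm we find all thresholds explicitly. The proofs rest on a principle which reduces the stability of an arbitrary configuration to that of configurations lying along planes.
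\end{abstract}
\textbf{AMS subject classifications.} 65T40, 42C15, 15A18, 32U05

\section{Introduction}

A microscope or an antenna array records only the low Fourier modes of the object in front of it. If the object consists of point sources, the data are samples of an exponential sum
$$f(x)=\sum_{y\in Y^f}c^f_y\,e^{2\pi i y\cdot x},\qquad c^f_y\in\C\setminus\{0\},$$
at the points $n\in\Z^d$ with $|n|\le N$. The unknowns are the finite set $Y^f\subset\T^d=\R^d/\Z^d$ and the coefficients.

Whatever algorithm is used, the data have to determine the unknowns in a stable way. Diederichs \cite{Die} proved that for $d=1$ they do, if the frequencies are $3/(N+1)$ apart. His constants do not depend on the number $M$ of frequencies. If the separation is $\alpha/N$ with $\alpha<1$, the condition number grows exponentially in $M$, as shown by Moitra \cite{Moi}. The distance $1/N$ is Abbe's diffraction limit.

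In several variables the picture is incomplete. Uniform bounds again hold for large $\alpha$, see \cite{CM,HK1,HK2,KNS}. But Chen and Moitra \cite{CM} discovered that Abbe's limit is not sufficient for them: in the plane, the condition number is at least $e^{c\sqrt M}$ for every $\alpha<2/\sqrt3$. The estimates available for small separation, such as \cite{DB,KN,Li}, lose in the worst case a factor which is at least exponential in the size of a cluster, and in this range all $M$ frequencies may form one cluster. As far as we know, it was open whether Abbe's limit has any meaning for the worst case when $d\ge2$.

We show that it has, and that it is the first of $d$ phase transitions. Let $\Omega_k$ be the threshold for uniform well-posedness in $k$ variables, and $\Omega_0=0$. Then in every dimension $d\ge k$, and for large $M\le cN^k$,
$$\log(\text{condition number})\sim M^{1/k}\qquad\text{if }\ \Omega_{k-1}<\alpha<\Omega_k .$$
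Here $\Omega_1=1$. Thus the example of Chen and Moitra is of the worst possible order, in the plane and in every higher dimension.

The next section defines these quantities and explains the result informally. Section \ref{secWeights} contains the main theorem, a reduction of stability to planes. We apply it to Vandermonde matrices in Section \ref{secVander}, and to the phase transitions and a posteriori estimates in Section \ref{secPhase}.

We write $a\lesssim b$ for $a\le Cb$, and $a\sim b$ if also $b\lesssim a$. Constants $c,C>0$ may depend on $d$, $\alpha$ and other fixed parameters, but never on $M$, $N$, the radius $T$ used below, or the signals. Norms $|\cdot|$ and separation are Euclidean unless stated otherwise, and $B$ is the closed unit ball. The Fourier transform of a measure is $\hat\nu(\xi)=\int e^{-2\pi i\xi\cdot x}\td\nu(x)$. The spectrum of a function is the support of its Fourier transform.

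\section{Connection to the Diffraction Limit}\label{secLimit}

Let $|y|_\T=\min_{m\in\Z^d}|y-m|$. We denote by $\mcs(q)$ the exponential sums, including $0$, whose frequencies have mutual distances at least $q$. Those with at most $M$ frequencies form $\mcs(q,M)$. Throughout, $q=\alpha/N$ with an integer $N\ge\alpha$.

Given $f,g\in\mcs(q)$, we match $y\in Y^f$ with $y'\in Y^g$ if $|y-y'|_\T<q/2$. Each frequency has at most one match. Following \cite{Die}, we measure the error in the parameters by
$$E(f,g)^2=\sum_{y\text{ unmatched}}|c_y|^2+\sum_{y,y'\text{ matched}}\Big(|c^f_y-c^g_{y'}|^2+N^2|y-y'|_\T^2\,|c^f_y+c^g_{y'}|^2\Big),$$
where the first sum covers both $Y^f$ and $Y^g$. We allow any convex body $K=-K$ as aperture and measure the data by
$$\|h\|_N^2=N^{-d}\sum_{n\in NK\cap\Z^d}|h(n)|^2 .$$
For $K=B$, the \textit{condition number} and the \textit{diffraction limit} are
$$\kappa_d(\alpha,M,N)=\sup_{\substack{f,g\in\mcs(\alpha/N,M)\\ f\ne g}}\frac{E(f,g)}{\|f-g\|_N},\qquad
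\Omega_d=\inf\Big\{\alpha>0:\sup_{M,\,N\ge\alpha}\kappa_d(\alpha,M,N)<\infty\Big\}.$$

The simplest obstruction lives on a line. Let $\alpha<1$ and $N\ge 2M$. The even and the odd terms of
\begin{equation}\label{eqLine}
f(x)-g(x)=\big(1-e^{\pi i\alpha x_1/N}\big)^{2M-1}
\end{equation}
define two sums in $\mcs(\alpha/N,M)$ without matches. The largest coefficient is at least $2^{2M-1}/(2M)$, while the samples are bounded by $(2\sin(\pi\alpha/2))^{2M-1}$. Hence $\kappa_d$ grows exponentially in $M$, and $\Omega_1\ge1$.

For $\alpha>1$ this fails, but two interlaced planar lattices may still have the same low Fourier modes. Cutting out a patch of radius $T/N$ with a smooth window leaves a difference of size $e^{-cT}$ and takes about $T^2$ points. This is the source of the bound $e^{c\sqrt M}$ in \cite{CM}. In the same way, an obstruction filling a $k$-dimensional plane gives $\exp(cM^{1/k})$.

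The difficulty is to show that nothing else is worse. A curve, a fractal or a network of lines can extend much further than a planar patch with the same number of points. A localizing function in the sense of \cite{Die} cannot decide the question, since it gives a bound independent of $M$, and no such bound holds for $\alpha<\Omega_d$.

We therefore localize with a weight that depends on the frequencies. Any $M$ points in $k$ variables are zeros of a trigonometric polynomial of degree $M^{1/k}$, which uses only a small part of the bandwidth. After smoothing, the logarithm of its modulus has positive curvature in some direction at each of the points. This curvature lets us concentrate a test function near a plane of dimension $k-1$, where uniform bounds are available. The price is the depth of the weight, which is of order $M^{1/k}$.

Several ingredients are classical. Combining an auxiliary function with Lelong's inequality and H\"ormander's theorem goes back to Bombieri \cite{Bom}. Smoothed divisors are used for interpolation problems in \cite{BO,OSV}. In algebraic geometry it is a familiar principle that few points can fail to impose independent conditions only if they lie on a curve of low degree, see \cite{Rei}. Theorem \ref{thmMain} may be read as a quantitative counterpart, in which curves are replaced by straight lines.

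We do not determine the values of $\Omega_k$ for $k\ge2$, nor the behavior exactly at a threshold. As in \cite{Die}, the results concern the problem itself and give no efficient algorithm.

\section{Localizing Weights and Stability}\label{secWeights}

It is convenient to work with measures on $\R^d$. Let $\mcm(\alpha)$ be the set of locally finite complex measures whose support is a union of two $\alpha$-separated sets. Let $\nu\in\mcm(\alpha)$ and $0<r\le\alpha/2$. A point of $\supp\nu$ has at most one other point at distance less than $r$. So the support splits into \textit{clusters} $\gamma$ of one or two points, and different clusters are at least $r$ apart. With $x_\gamma$ the midpoint of $\gamma$, we put
$$|\nu|_\gamma=|\nu(\gamma)|+\Big|\int_\gamma(x-x_\gamma)\td\nu(x)\Big|,\qquad |\nu|_\infty=\sup_\gamma|\nu|_\gamma .$$
If $\nu=c\delta_x-c'\delta_{x'}$ on $\gamma$, then $|\nu|_\gamma=|c-c'|+\frac12|x-x'||c+c'|$. Hence a change of $r$ changes $|\nu|_\infty$ and $\sum_\gamma|\nu|_\gamma^2$ only by bounded factors. Unless stated otherwise, $r=\alpha/2$. The same formula shows that
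\begin{equation}\label{eqCluster}
\Big|\int_\gamma\Psi\td\nu\Big|\le|\Psi\nu|_\gamma\lesssim|\nu|_\gamma\,\sup\big(|\Psi|+|\nabla\Psi|\big),
\end{equation}
with the supremum taken over the convex hull of $\gamma$.

To $f,g\in\mcs(\alpha/N)$ we attach the periodic measure
$$\mu=\sum_{m\in\Z^d}\Big(\sum_{y\in Y^f}c_y^f\,\delta_{N(y+m)}-\sum_{y\in Y^g}c_y^g\,\delta_{N(y+m)}\Big)\in\mcm(\alpha).$$
Then $E(f,g)^2\sim\sum_\gamma|\mu|_\gamma^2$, summed over one period. In particular, $\kappa_d(\alpha,\cdot,\cdot)$ is bounded for all $\alpha>\Omega_d$. Conversely, let $\nu\in\mcm(\alpha)$ be supported in a ball of radius $T\le N/4$. Dividing its support by $N$ gives $f,g\in\mcs(\alpha/N)$ with $f(n)-g(n)=\hat\nu(-n/N)$, so that
\begin{equation}\label{eqBack}
E(f,g)\gtrsim|\nu|_\infty,\qquad \|f-g\|_N\lesssim\sup_K|\hat\nu| .
\end{equation}

Next we describe what is needed along planes. A \textit{peak function} for a finite set $Z\subset\R^d\setminus\{0\}$, with bound $C_0$, is a function $G(z)=\int e^{2\pi i\xi\cdot z}\td\sigma(\xi)$ such that
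\begin{enumerate}[label=(P\arabic*)]
\item $\sigma$ has compact support and total variation at most $C_0$,
\item $G(0)=1$ and $G=0$ on $Z$.
\end{enumerate}
By the Hahn--Banach theorem, a peak function with spectrum in a compact set $K'$ exists if
\begin{equation}\label{eqDual}
|c_0|\le C_0\sup_{\xi\in K'}\Big|c_0+\sum_{v\in Z}c_ve^{2\pi i\xi\cdot v}\Big|\qquad\text{for all coefficients.}
\end{equation}
We say that $X\subset\R^d$ is \textit{resolved along $j$-planes}, with constants $0<\varepsilon<1\le C_0$, if the following holds. For every $x\in X$ and every $j$-dimensional subspace $W$, each finite subset of
$$X_{x,W}=\{v\in X-x:\ |v|\ge C_0,\ \dist(v,W)\le\varepsilon\}$$
has a peak function with bound $C_0$ and spectrum in $(1-\varepsilon)K$. The property passes to subsets. Every set is resolved along $0$-planes, as $X_{x,W}$ is then empty.

For a function $u$ on $\C^k$ we write $\mcl u(z;v)=\sum_{a,b}\partial_{z_a}\partial_{\bar z_b}u(z)\,v_a\bar v_b$ for its Levi form, in the sense of distributions. It is nonnegative if $u$ is plurisubharmonic (psh). We use three standard facts, due to Mahler \cite{Mah}, Lelong \cite[Ch.~III, \S5]{Dem} and H\"ormander \cite[Theorem 4.4.2]{Hor}.

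\begin{theorem}\label{thmTools}
\begin{enumerate}[label=(\alph*)]
\item Let $p\neq0$ be a polynomial of degree at most $D$ in each of $k$ variables, and $\|p\|_1$ the sum of the moduli of its coefficients. The mean of $\log|p|$ over the unit torus is at least $\log\|p\|_1-kD\log2$.
\item Let $P\not\equiv0$ be entire on $\C^k$. The positive measure $\Delta\log|P|$ gives the unit ball around any zero of $P$ a mass of at least $c>0$, where $c$ depends only on $k$.
\item Let $\Phi$ be psh on $\C^d$, and let $w$ be a $(0,1)$-form with $\bar\partial w=0$ and $\int|w|^2e^{-2\Phi}<\infty$. Then $\bar\partial u=w$ has a solution with
$$\int|u|^2e^{-2\Phi}(1+|z|^2)^{-2}\le\int|w|^2e^{-2\Phi}.$$
\end{enumerate}
\end{theorem}

We first construct the weight. A single polynomial may be too small near some of the points, which would cost a factor $\log M$ in the exponent. These points are few, so we pass them on to a polynomial of lower degree and repeat.

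\begin{lemma}\label{lemWeight}
There are $c_k,C_k>0$, depending only on $k$, with the following property. Let $X\subset\R^k$, $1\le|X|\le M$, and $0<\eta\le1$. Then there is a continuous psh function $\varphi$ on $\C^k$ with
$$-C_k\eta^{-k}M^{1/k}\le\varphi(z)\le\eta|\im z| .$$
Moreover, for every $x\in X$ there are a continuous psh function $\varphi_x\le\varphi$ and a complex linear form $\ell$ of norm one such that
$$\varphi_x(z)=\varphi(z)\ \text{ for }|z-x|\le1,\qquad \mcl\varphi_x(z;v)\ge c_ke^{-|z-x|}|\ell(v)|^2\ \text{ on }\C^k .$$
\end{lemma}

\begin{proof}
In this proof, constants depend only on $k$. Let $\chi$ be the probability density on $\C^k$ proportional to $\exp(-\sqrt{1+|z|^2})$, and $b=\int|\im z|\,\chi$. For every positive measure $\lambda$ we have
\begin{equation}\label{eqHarnack}
(\lambda*\chi)(z)\ge e^{-|z-z'|}(\lambda*\chi)(z').
\end{equation}
Put $m=M^{1/k}$, and let $L_0$ be the power of two with $1\le \eta L_0/(4\pi\sqrt k\,m)<2$. Set
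$$m_j=2^{-(k+1)j}m,\qquad L_j=2^{-kj}L_0,\qquad \eta_j=2^{-j-1}\eta .$$
Then $2\pi\sqrt k\,m_j/L_j\le\eta_j$, and $L_j$ is an integer as long as $m_j\ge1$.

We define nonempty $L_j\Z^k$-periodic sets $Z_j\subset\Z^k$ with at most $m_j^k$ points per period, starting with $Z_0=\lfloor X\rfloor+L_0\Z^k$. Suppose $Z_j$ is given, so that $m_j\ge1$. As $(\lfloor m_j\rfloor+1)^k>m_j^k$, there is a function
$$P_j(z)=\sum_{n\in\Z^k\cap[0,m_j]^k}a_ne^{2\pi in\cdot z/L_j},\qquad\sum_n|a_n|=1,$$
which vanishes on $Z_j$. It satisfies $w_j:=\eta_j|\im z|-\log|P_j|\ge0$. For fixed $\im z$, Theorem \ref{thmTools}(a) shows that the mean of $w_j$ over a real period is at most $km_j+2\eta_j|\im z|$. Hence the mean of $w_j*\chi$ over $[0,L_j]^k$ is $\lesssim m_j$. Let
$$t_j=C'\eta^{-k}2^{-j}m,\qquad Z_j'=\{a\in Z_j:\ (w_j*\chi)(a)>t_j\}.$$
By \eqref{eqHarnack}, $w_j*\chi\gtrsim t_j$ on $a+[0,1]^k$ for $a\in Z_j'$. So the number of points of $Z_j'$ per period is
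$$\lesssim L_j^km_j/t_j\lesssim m_j^k/C' .$$
We fix $C'$ such that this number is at most $m_{j+1}^k$. If $Z_j'$ is empty we stop, and otherwise we put $Z_{j+1}=Z_j'+L_{j+1}\Z^k$. The process ends because $m_j\to0$.

The functions $u_j=\log|P_j|*\chi-\eta_jb$ are smooth and psh, and
$$-w_j*\chi-\eta_jb\le u_j\le\eta_j|\im z| .$$
With $\Lambda_j=e^{1+\sqrt k}\,t_j+\eta_jb$, the function $\varphi=\sum_j\max\{u_j,-\Lambda_j\}$ has the stated bounds.

Now let $x\in X$. The point $a=\lfloor x\rfloor$ lies in $Z_j\setminus Z_j'$ for some $j$. Define $\varphi_x$ by replacing the $j$th term of $\varphi$ with $u_j$. By \eqref{eqHarnack} we have $u_j(z)\ge-\Lambda_j$ for $|z-x|\le1$, so $\varphi_x=\varphi$ there. Since $P_j(a)=0$, Theorem \ref{thmTools}(b) shows that the positive semidefinite form $\mcl u_j(a;\cdot)$ has trace $\gtrsim1$. Hence $\mcl u_j(a;v)\gtrsim|\ell(v)|^2$ for some $\ell$ of norm one. Finally, \eqref{eqHarnack} applied to the positive measure $\mcl\log|P_j|(\cdot\,;v)$ gives $\mcl u_j(z;v)\ge e^{-|z-a|}\mcl u_j(a;v)$.
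\end{proof}

We will apply this to all projections $z\mapsto z_I$ of $\C^d$ onto $k$ of the coordinates. Together, the resulting linear forms single out a plane of dimension $k-1$.

\begin{lemma}\label{lemPlane}
Let $1\le k\le d+1$. For every $I\subset\{1,\dots,d\}$ with $|I|=k$, let $\ell_I$ be a linear form of norm one on $\C^I$, and put $p(v)^2=\sum_I|\ell_I(v_I)|^2$. Then $p(v)\le2^d|v|$ on $\C^d$, and there is a subspace $W\subset\R^d$ of dimension $k-1$ with $\dist(v,W)\le2^dp(v)$ on $\R^d$.
\end{lemma}

\begin{proof}
The first claim is clear, and for $k=d+1$ we take $W=\R^d$. Otherwise consider the quadratic form $p^2$ on $\R^d$. Let $W\subset W'$ be spanned by eigenvectors for its $k-1$, respectively $k$, smallest eigenvalues. By the Cauchy--Binet formula, some projection $W'\to\R^I$ has a determinant of modulus at least $2^{-d/2}$. Its singular values are at most one, so its inverse has norm at most $2^{d/2}$. On one of the coordinate vectors of $\R^I$ we have $|\ell_I|^2\ge1/k$. The preimage $v\in W'$ of this vector satisfies $p(v)^2\ge|v|^2/(k2^d)$. Hence the $k$th smallest eigenvalue is at least $4^{-d}$.
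\end{proof}

The next theorem is the reduction to planes for finite measures.

\begin{theorem}\label{thmFinite}
Let $1\le k\le d+1$. Let the support $X$ of $\nu\in\mcm(\alpha)$ have at most $M$ points and be resolved along $(k-1)$-planes with constants $\varepsilon,C_0$. Then
$$|\nu|_\infty\le e^{CM^{1/k}}\sup_K|\hat\nu| ,$$
where $C=C(d,K,\alpha,\varepsilon,C_0)$. If $k=d+1$, the factor $e^{CM^{1/k}}$ can be replaced by $C$.
\end{theorem}

\begin{proof}
Fix $0<\tau\le1$ with $\tau B\subset\varepsilon K$, and a Schwartz function $\phi$ with $\phi(0)=1$ and spectrum in $\frac\tau2B$. Put $a=2^d$. Choose $r\le\min\{\alpha/2,1/4\}$ so small that $10a^2r\le\varepsilon$ and that
\begin{equation}\label{eqHalf}
|G(z)\phi(z)|\ge\tfrac12\qquad\text{for }z\in\C^d,\ |z|\le2r,
\end{equation}
for every peak function $G$ with bound $C_0$ and spectrum in $K$. We form clusters with this $r$. Four more parameters $D,R,A\ge1$ and $\eta$ will be fixed, in this order. The constants $C_1,C_2,\dots$ do not depend on them.

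\emph{Step 1: choice of a cluster.} For each $I$ with $|I|=k$, let $\varphi^I$ be the weight of Lemma \ref{lemWeight} for the projection of $X$ to $\R^I$, with $\eta=\tau/(aA)$. Put $\varphi(z)=A\sum_I\varphi^I(z_I)$. Then
$$-\Lambda\le\varphi(z)\le\tau|\im z|,\qquad\Lambda=aAC_k\eta^{-k}M^{1/k}.$$
If $k=d+1$, then $\varphi=0$ and we take $\Lambda=0$. The sets $U_\gamma=\{z\in\C^d:\dist(z,\gamma)<r/2\}$ are disjoint. For $F$ holomorphic on $U_\gamma$ let
$$\|F\|_\gamma^2=\int_{U_\gamma}|F|^2e^{-2\varphi},\qquad \omega_\gamma=\sup_{\|F\|_\gamma\le1}\Big|\int_\gamma F\td\nu\Big|<\infty .$$
Let $\omega=\omega_{\gamma_0}$ be the largest of these numbers. Testing with affine functions gives $|\nu|_\infty\lesssim e^\Lambda\omega$. It remains to prove that
\begin{equation}\label{eqGoal}
\omega\lesssim\sup_K|\hat\nu| .
\end{equation}
After a real translation we have $0\in\gamma_0$. Choose $F_0$ with $\|F_0\|_{\gamma_0}\le1$ and $|\int_{\gamma_0}F_0\td\nu|\ge\omega/2$.

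\emph{Step 2: lowering the weight away from a plane.} Lemma \ref{lemWeight} at the point $0$ gives forms $\ell_I$ and a function $\psi(z)=A\sum_I\varphi^I_0(z_I)$. With $p$ and $W$ from Lemma \ref{lemPlane},
$$\psi\le\varphi,\qquad\psi(z)=\varphi(z)\text{ for }|z|\le1,\qquad\mcl\psi(z;v)\ge Ac_ke^{-|z|}p(v)^2 .$$
Fix a smooth $\beta:\R\to[0,1]$ with $\beta=0$ on $(-\infty,1]$ and $\beta=1$ on $[4,\infty)$, and let
$$Q(z)=\frac{p(z)^2}{(4ar)^2}+\frac{|z|^2}{R^2},\qquad \theta(z)=\tau\Big(\sqrt{R^2+|\im z|^2}-R\Big).$$
On $U_{\gamma_0}$ we have $|z|\le 2r$ and so $Q\le1$. The Levi form of $\beta(Q)$ vanishes for $|z|>2R$. By the Cauchy--Schwarz inequality for the Hermitian form $Q$, it is at most $C_1Q(v)$ everywhere. The function $\theta$ is psh, satisfies $0\le\theta\le\tau|\im z|$, and has $\mcl\theta(z;v)\ge\tau|v|^2/(48R)$ for $|z|\le2R$. Given $D$, we choose $R$ and then $A$ such that
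$$\frac{\tau}{48R}\ge\frac{C_1D}{R^2},\qquad Ac_ke^{-2R}\ge\frac{C_1D}{(4ar)^2}.$$
Then $\psi+\theta-D\beta(Q)$ is psh. The set $X_0=\{x\in X:|x|<C_0\}$ contains $\gamma_0$, and its size is bounded in terms of $d,\alpha,C_0$. We use the psh weight
$$\Phi(z)=\psi(z)+\theta(z)-D\beta(Q(z))+d\sum_{x\in X_0}\log|z-x| .$$

\emph{Step 3: the test function.} Let $G$ be a peak function for $X_{0,W}$ as in the hypothesis. Let $\zeta\in C_c^\infty(U_{\gamma_0})$ be equal to one within distance $r/4$ of $\gamma_0$, with $0\le\zeta\le1$ and $|\nabla\zeta|\lesssim1/r$. On the support of $\bar\partial\zeta$ we have $\Phi\ge\varphi-C_2$. By \eqref{eqHalf} and Theorem \ref{thmTools}(c) there is a function $u$ such that
$$F=\frac{\zeta F_0}{G\phi}-u$$
is entire and $\int|u|^2e^{-2\Phi}(1+|z|^2)^{-2}\le C_3$. As $u$ is continuous and $|z-x|^{-2d}$ is not locally integrable on $\C^d$, we have $u=0$ on $X_0$. Since $\psi\le\varphi$, also
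\begin{equation}\label{eqU}
\int|u|^2e^{-2\varphi-2\theta+2D\beta(Q)}(1+|z|)^{-2C_4}\le C_5 .
\end{equation}
Now $\varphi+\theta\le2\tau|\im z|$, so the mean value inequality yields
$$|F(z)|\le C_6(1+|z|)^{C_4}e^{2\tau|\im z|}.$$
By the Paley--Wiener--Schwartz theorem, $F$ has its spectrum in $\frac\tau\pi B$. Therefore
$$\Psi=FG\phi=\zeta F_0-uG\phi$$
has its spectrum in $(1-\varepsilon)K+\tau B\subset K$, and $\|\Psi\|_{L^1(\R^d)}\le C_7$. Fourier inversion gives
\begin{equation}\label{eqUpper}
\Big|\int\Psi\td\nu\Big|=\Big|\int_K\hat\Psi(\xi)\hat\nu(-\xi)\td\xi\Big|\lesssim\sup_K|\hat\nu| .
\end{equation}

\emph{Step 4: the other clusters.} We have $\Psi=F_0$ on $\gamma_0$. Let $\gamma\ne\gamma_0$, so that $\Psi=-uG\phi$ on $U_\gamma$.

Suppose first that $Q(z)<4$ for some $z\in U_\gamma$. Then $p(z)<8ar$. Every $x\in\gamma$ has $|x-z|<2r$, hence $p(x)<10ar$ and $\dist(x,W)\le10a^2r\le\varepsilon$. So $x\in X_0$ and $u(x)=0$, or $x\in X_{0,W}$ and $G(x)=0$. Thus $\Psi$ vanishes on $\gamma$.

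Otherwise $\beta(Q)=1$ on $U_\gamma$. On the strip $|\im z|\le1$, the functions $G$ and $\theta$ are bounded and $\phi$ decays faster than any power. Hence \eqref{eqU} gives
$$\|\Psi\|_\gamma\le C_8e^{-D}(1+|x_\gamma|)^{-d-1}.$$
Since $\omega_\gamma\le\omega$, all these clusters together contribute at most $C_9e^{-D}\omega$ to $\int\Psi\td\nu$. We fix $D$ with $C_9e^{-D}\le1/4$. Then $|\int\Psi\td\nu|\ge\omega/4$, and \eqref{eqGoal} follows from \eqref{eqUpper}.
\end{proof}

To return to the torus, we cut a finite piece out of the periodic measure.

\begin{lemma}\label{lemWindow}
Let $0<\delta<1$. There are $c,T_0>0$ such that for all $f\ne g$ in $\mcs(\alpha/N)$ and all $T\ge T_0$ there is a measure $\nu$, supported in the intersection of $\supp\mu$ with a ball of radius $T$, with
$$|\nu|_\infty=1,\qquad\sup_{(1-\delta)K}|\hat\nu|\lesssim\rho+e^{-cT},\qquad\text{where }\rho=\frac{\|f-g\|_N}{E(f,g)} .$$
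\end{lemma}

\begin{proof}
Write $\langle x\rangle=1+|x|$. Call a cluster $\gamma$ dominant if $|\mu|_{\gamma'}\le|\mu|_\gamma\langle x_\gamma-x_{\gamma'}\rangle^d$ for all $\gamma'$. For any $\gamma'$, a cluster $\gamma$ that maximizes $|\mu|_\gamma\langle x_\gamma-x_{\gamma'}\rangle^{-d}$ is dominant, because $\langle x+x'\rangle\le\langle x\rangle\langle x'\rangle$. The maximum is at least $|\mu|_{\gamma'}$. Squaring and summing over one period, we get
$$E(f,g)^2\lesssim\sum_{\gamma\text{ dominant}}|\mu|_\gamma^2 .$$
Let $\phi$ be an even Schwartz function with spectrum in $K$ and $\hat\phi=1$ on $(1-\delta/2)K$, and let $b=\phi*\mu$. Again over one period, Parseval's identity gives
$$\sum_\gamma\int_{\R^d}|b(x)|^2\langle x-x_\gamma\rangle^{-2d}\td x\lesssim\int_{[0,N]^d}|b|^2\lesssim\|f-g\|_N^2 .$$
Comparing the two sums, translating and normalizing $\mu$, we find a cluster $\gamma_0$ with midpoint $0$ such that
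$$|\mu|_{\gamma_0}=1,\qquad|\mu|_\gamma\le\langle x_\gamma\rangle^d\ \text{ for all }\gamma,\qquad\int|b(x)|^2\langle x\rangle^{-2d}\td x\lesssim\rho^2 .$$

Let $\phi_0$ be a Schwartz function with spectrum in $\frac\delta4K$ and $|\phi_0|\ge\frac12$ on $\alpha B$. With $\sinc t=\sin(t)/t$, put
$$V(x)=\phi_0(x)\prod_{i=1}^d\sinc\big(4\sqrt d\,x_i/T\big)^{\lfloor c'T\rfloor},$$
where $c'$ is so small that $V$ has its spectrum in $\frac\delta2K$. For $\xi\in(1-\delta)K$, the Cauchy--Schwarz inequality gives
$$\Big|\int V(x)e^{-2\pi i\xi\cdot x}\td\mu(x)\Big|=\Big|\int V(x)e^{-2\pi i\xi\cdot x}b(x)\td x\Big|\lesssim\rho .$$
If $|x|\ge T/2$, one of the sinc factors has modulus at most $\frac12$, so that $|V|+|\nabla V|\lesssim2^{-c'T}\langle x\rangle^{-2d-1}$. By \eqref{eqCluster}, the clusters not contained in $TB$ contribute $\lesssim2^{-c'T}$ to the first integral. Let $\nu_0$ be the restriction of $V\mu$ to the remaining clusters. For large $T$, the function $1/V$ and its gradient are bounded on $\alpha B$, so $|\nu_0|_{\gamma_0}\gtrsim1$ by \eqref{eqCluster}. Take $\nu=\nu_0/|\nu_0|_\infty$.
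\end{proof}

This brings us to the main theorem.

\begin{theorem}\label{thmMain}
Let $1\le k\le d+1$ and $f,g\in\mcs(\alpha/N)$. Assume that $X=N\big((Y^f\cup Y^g)+\Z^d\big)$ is resolved along $(k-1)$-planes with constants $\varepsilon,C_0$. There are $c,C>0$, depending only on $d,K,\alpha,\varepsilon,C_0$, such that the following hold.
\begin{enumerate}
\item If every ball of radius $T$ contains at most $m$ points of $X$, where $1\le m\le cT^k$, then
$$E(f,g)\le e^{Cm^{1/k}}\|f-g\|_N .$$
\item If $f,g\in\mcs(\alpha/N,M)$ and $1\le M\le cN^k$, then
$$E(f,g)\le e^{CM^{1/k}}\|f-g\|_N .$$
\item If $k=d+1$, then $E(f,g)\le C\|f-g\|_N$ without further assumptions.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f\neq g$, and take $\nu$ from Lemma \ref{lemWindow} with $\delta=\varepsilon/2$. Its support is resolved along $(k-1)$-planes for the aperture $(1-\delta)K$, with constants $\delta,C_0$. Theorem \ref{thmFinite} gives
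$$1\lesssim e^{C'm^{1/k}}\big(\rho+e^{-c'T}\big).$$
If $c$ is small, then $1\le m\le cT^k$ forces $T$ to be large and $C'm^{1/k}\le c'T/2$. The second term can then be absorbed, which proves the first claim. The second follows with $T=N/3$ and $m=2M$. For $k=d+1$ the exponential factor is absent, and a large fixed $T$ suffices.
\end{proof}

Before turning to applications, we comment on two points.

\textbf{Local sparsity}: The first bound does not involve the total number of frequencies. For $d=k=2$ it allows a fixed positive number of frequencies per sample, provided that they are evenly spread at the scale $T/N$. At smaller scales they may be packed as tightly as the separation permits.

\textbf{Constants}: The constants can be traced through the proofs, but they are poor, and we have made no attempt to improve them. The exponent $1/k$, on the other hand, is optimal for every $k\le d$, as the next two sections show.

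\section{Singular Values of Multivariate Vandermonde Matrices}\label{secVander}

For a finite set $Y\subset\T^d$ we consider the normalized Vandermonde matrix
$$V_N(Y)=N^{-d/2}\big(e^{2\pi in\cdot y}\big)_{n\in NK\cap\Z^d,\ y\in Y}$$
and its smallest singular value $\sigma_{\min}(Y)=\min_{\|c\|_2=1}\|V_N(Y)c\|_2$.

The peak functions come from Ingham's argument, in the multivariate form of \cite{KL,PT}. We restrict it to a subspace.

\begin{lemma}\label{lemIngham}
Let $W\subset\R^d$ be a subspace of dimension $j$, and let $Z\subset W\setminus\{0\}$ be finite. Assume that $Z\cup\{0\}$ is $\beta$-separated in the maximum norm, where $4\beta^2>j$. Then $Z$ has a peak function with spectrum in $B\cap W$ and bound $(1-j/(4\beta^2))^{-1/2}$.
\end{lemma}

\begin{proof}
Let $H(x)=\prod_i\cos(\pi x_i/\beta)$ on $[-\beta/2,\beta/2]^d$, and $H=0$ elsewhere. Its partial derivatives are orthogonal in $L^2$, and each has norm $\pi\|H\|_2/\beta$. Let $\nu=\sum c_v\delta_v$, summed over $Z\cup\{0\}$, and let $P_W$ be the orthogonal projection onto $W$. The translates of $H$ in $H*\nu$ do not overlap. So Plancherel's theorem gives
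$$\Big(1-\frac j{4\beta^2}\Big)\|H\|_2^2\|c\|_2^2=\int\big(1-|P_W\xi|^2\big)|\hat H(\xi)|^2|\hat\nu(P_W\xi)|^2\td\xi\le\|H\|_2^2\sup_{B\cap W}|\hat\nu|^2 .$$
This implies \eqref{eqDual}.
\end{proof}

For a spherical aperture and separation $\alpha/N$ in the maximum norm, Ingham's argument gives a uniform lower bound if $4\alpha^2>d$. Below this value we obtain a completely explicit answer.

\begin{theorem}\label{thmVander}
Let $K=B$, let $0<4\alpha^2<d$ with $4\alpha^2\notin\N$, and put $k=\lceil4\alpha^2\rceil$. Let $s(M,N)$ be the infimum of $\sigma_{\min}(Y)$ over all sets of at most $M$ nodes that are $\alpha/N$-separated in the maximum norm. There are $M_0,c>0$ such that
$$-\log s(M,N)\sim M^{1/k}\qquad\text{for }M_0\le M\le cN^k .$$
\end{theorem}

\begin{proof}
Choose $\varepsilon$ so small that $\beta=(1-\varepsilon)(\alpha-2\varepsilon)$ is positive and $4\beta^2>k-1$. Let $X=N(Y+\Z^d)$, $\dim W=k-1$ and $C_0\ge\sqrt d\,\alpha$. The map $(1-\varepsilon)P_W$ sends distinct points of $X_{x,W}\cup\{0\}$ to points of $W$ that are $\beta$-separated in the maximum norm. Composing it with the peak functions of Lemma \ref{lemIngham} shows that $X$ is resolved along $(k-1)$-planes, for large $C_0$. Theorem \ref{thmMain} with $g=0$ gives $s(M,N)\ge e^{-CM^{1/k}}$.

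Conversely, let $m=\lfloor M^{1/k}\rfloor-1$ and
$$f(x)=2^{-km}\prod_{l=1}^k\big(1-e^{2\pi i\alpha x_l/N}\big)^m .$$
For small $c$ its frequencies are admissible. Its coefficients have $\ell^1$-norm one, hence $\ell^2$-norm at least $M^{-1/2}$. If $|n|\le N$, then $|n_l|\le N/\sqrt k$ for some $l\le k$. As $\alpha/\sqrt k<1/2$, we get $|f(n)|\le\sin(\pi\alpha/\sqrt k)^m$, which is exponentially small in $m$.
\end{proof}

The first threshold is explicit for every aperture. The natural norm is $\|y\|=\max_{\xi\in K}\xi\cdot y$. For the usual grid $\{-N,\dots,N\}^d$ this is the $\ell^1$-norm, so that Euclidean separation or separation in the maximum norm is more than enough.

\begin{corollary}\label{corAperture}
Let $Y,Y'\subset\T^d$ be disjoint sets of at most $M\le cN^2$ nodes, each of which is $\alpha/N$-separated with respect to $\|\cdot\|$. Let $\tau=\dist_\T(Y,Y')$. Then
\begin{align*}
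\sigma_{\min}(Y)&\ge e^{-C\sqrt M}&&\text{if }\alpha>\tfrac12,\\
\sigma_{\min}(Y\cup Y')&\ge\min\{1,N\tau\}\,e^{-C\sqrt M}&&\text{if }\alpha>1 .
\end{align*}
\end{corollary}

\begin{proof}
For small $c$ the number $N$ is large. So the periodic set $X$ is a union of $L\in\{1,2\}$ sets that are $\alpha$-separated in $\|\cdot\|$, where $\alpha>L/2$. Let $W=\R w$ with $\|w\|=1$, and choose $\xi\in K$ with $\xi\cdot w=1$. If $\dist(v,W)\le2\varepsilon$, then $|\xi\cdot v|\ge\|v\|-C\varepsilon$. Hence, for small $\varepsilon$ and large $C_0$, the map $v\mapsto(1-\varepsilon)\xi\cdot v/L$ sends each of the $L$ parts of $X_{x,W}$, together with $0$, injectively to a $\beta$-separated subset of $\R$, with a fixed $\beta>1/2$.

We compose this map with the peak functions of Lemma \ref{lemIngham} for $d=j=1$, and multiply the $L$ results. The product has its spectrum in $(1-\varepsilon)[-\xi,\xi]$. Thus $X$ is resolved along lines, and Theorem \ref{thmMain} applies with $k=2$. It remains to note that $E(f,g)^2\ge\min\{1,N\tau\}^2(\|c^f\|_2^2+\|c^g\|_2^2)$.
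\end{proof}

The second estimate extends \cite[Corollary 4.2]{Die} to all dimensions, with the same dependence on $\tau$. Neither threshold can be lowered, as binomial sums like \eqref{eqLine} show.

\section{Well-posedness and Phase Transitions}\label{secPhase}

From now on $K=B$. We first check that the $j$-dimensional diffraction limit supplies the hypothesis of Theorem \ref{thmMain}.

\begin{lemma}\label{lemLimit}
Let $0\le j\le d$ and $\alpha>\Omega_j$. Every union of two $\alpha$-separated subsets of $\R^d$ is resolved along $j$-planes, with constants depending only on $j$ and $\alpha$.
\end{lemma}

\begin{proof}
Let $j\ge1$, and fix $\Omega_j<\alpha_0<\alpha$. Let $Z\subset\{v\in\R^j:|v|\ge\alpha_0\}$ be a finite set which is a union of two $\alpha_0$-separated sets. A measure on $Z\cup\{0\}$ belongs to $\mcm(\alpha_0)$, and $\{0\}$ is one of its clusters if it carries mass. As $\kappa_j(\alpha_0,\cdot,\cdot)$ is bounded, \eqref{eqBack} implies \eqref{eqDual} with $K'=B$ and a constant independent of $Z$.

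Now choose $\varepsilon$ with $(1-\varepsilon)(\alpha-2\varepsilon)\ge\alpha_0$, and a large $C_0\ge\alpha$. Then $(1-\varepsilon)P_W$ maps finite subsets of $X_{x,W}$ to such sets $Z$ in $W\simeq\R^j$. We compose this map with the peak functions just obtained.
\end{proof}

\begin{theorem}\label{thmPhase}
The diffraction limits satisfy
$$\Omega_1=1,\qquad\Omega_{k+1}^2\ge\Omega_k^2+\tfrac14,\qquad\Omega_k\le k .$$
If $1\le k\le d$ and $\Omega_{k-1}<\alpha<\Omega_k$, there are $M_0,c>0$ such that
$$\log\kappa_d(\alpha,M,N)\sim M^{1/k}\qquad\text{for }M_0\le M\le cN^k .$$
\end{theorem}

\begin{proof}
The upper bound for $\kappa_d$ follows from Lemma \ref{lemLimit} and Theorem \ref{thmMain}.

For the lower bound, fix $\alpha<\alpha'<\Omega_k$. In $k$ variables there are sums with separation $\alpha'/N$ for which $\rho$ is arbitrarily small. Apply Lemma \ref{lemWindow} to them with $1-\delta=\alpha/\alpha'$, and shrink the resulting measure by this factor. For every large $T$ we obtain $\nu_T\in\mcm(\alpha)$ on $\R^k$, supported in a ball of radius $T$, with
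\begin{equation}\label{eqPatch}
|\nu_T|_\infty\sim1,\qquad\sup_B|\hat\nu_T|\lesssim e^{-c'T}.
\end{equation}
An $\alpha$-separated subset of this ball has at most $(1+2T/\alpha)^k$ points. We take $T=\alpha(M^{1/k}-1)/2$, which is at most $N/4$ if $c$ is small, and regard $\R^k$ as a subspace of $\R^d$. Then \eqref{eqBack} gives $\kappa_d(\alpha,M,N)\gtrsim e^{c'T}$.

Next let $\alpha>k$ and consider $k$ variables, with $W=\R^k$. For $C_0\geq\alpha$, the map $v\mapsto(1-\varepsilon)v/2$ sends each of the two parts of $X_{x,W}$, together with $0$, to a set with separation $\beta=(1-\varepsilon)\alpha/(2\sqrt k)$ in the maximum norm. For small $\varepsilon$ we have $4\beta^2>k$. A product of two peak functions from Lemma \ref{lemIngham} then shows that $X$ is resolved along $k$-planes. The last part of Theorem \ref{thmMain} gives $\Omega_k\le k$. Together with \eqref{eqLine}, this proves $\Omega_1=1$.

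Finally, let $\alpha<\Omega_k$ and $\alpha^2<\alpha_1^2<\alpha^2+\frac14$. Rescale the measure in \eqref{eqPatch} so that it belongs to $\mcm(1)$. Its transform is then $\lesssim e^{-c'T}$ on $\alpha B$, and $\lesssim T^k$ on $\alpha_1B$ by \eqref{eqCluster}. For $T\in\N$, let $\sigma_T$ be the convolution power $(\delta_0-\delta_1)^{*T}$ on $\R$, divided by the largest modulus of its coefficients. Then $|\hat\sigma_T(t)|\le(T+1)|\sin\pi t|^T$. The product $\nu_T\otimes\sigma_T$ belongs to $\mcm(1)$, and $|\nu_T\otimes\sigma_T|_\infty\sim1$. If $|(\xi,t)|\le\alpha_1$, then $|\xi|\le\alpha$ or $t^2\le\alpha_1^2-\alpha^2<\frac14$. So the transform of the product tends to zero uniformly on $\alpha_1B\subset\R^{k+1}$. After dilation by $\alpha_1$, \eqref{eqBack} shows that $\Omega_{k+1}\ge\alpha_1$.
\end{proof}

\begin{remark}
Some information on the individual thresholds was available before.
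\begin{enumerate}
\item The value $\Omega_1=1$ corresponds to the Ingham inequality for pairs of exponents in \cite{BKL}. What is new is its role in dimensions $d\ge2$.
\item The difference of two translates of a hexagonal Dirac comb with minimal distance $\alpha<2/\sqrt3$ has no spectrum in $B$. Multiplying it by the window of Lemma \ref{lemWindow} gives $\Omega_2\ge2/\sqrt3$. This is the construction of \cite{CM}.
\item For a closely related local condition number, Hockmann and Kunis \cite{HK2} prove uniform bounds in the plane above Rayleigh's value $\alpha\approx1.22$.
\end{enumerate}
\end{remark}

We single out the case $k=2$, which involves no unknown threshold. It gives well-posedness down to Abbe's limit, and an error estimate for the output $g$ of any algorithm.

\begin{corollary}\label{corAbbe}
For $d\ge1$ and $\alpha>1$ there are $c,C>0$ with the following property. Let $f,g\in\mcs(\alpha/N,M)$ with $M\le cN^2$. Let noisy samples $\tilde f(n)$ with $\|\tilde f-f\|_N\le\delta$ be given. Then
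$$E(f,g)\le e^{C\sqrt M}\big(\|\tilde f-g\|_N+\delta\big).$$
If the right-hand side is smaller than the modulus of every coefficient of $f$ and $g$, then all frequencies are matched.

The same holds for any number of frequencies, with $m$ in place of $M$, if every ball of radius $T/N<\frac12$ contains at most $m\le cT^2$ points of $Y^f\cup Y^g$.
\end{corollary}

\begin{proof}
As $\Omega_1=1$, Lemma \ref{lemLimit} allows us to apply Theorem \ref{thmMain} with $k=2$. Now use $\|f-g\|_N\le\|\tilde f-g\|_N+\delta$. An unmatched frequency $y$ would give $E(f,g)\ge|c_y|$.
\end{proof}

For $d\ge2$ and $1<\alpha<2/\sqrt3$, the order $\sqrt M$ in the exponent is optimal by Theorem \ref{thmPhase}. Our last example shows that the order of the restriction $M\le cN^2$ is optimal as well.

\begin{example}
Let $d=2$ and $1<\alpha<\sqrt5/2$. For large $N$ there is an even integer $L$ with $2N/\sqrt5<L\le N/\alpha$. The sums
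$$f(x)=\sum_{a,b=0}^{L-1}(-1)^be^{2\pi i(ax_1+bx_2)/L},\qquad g(x)=e^{\pi ix_1/L}f(x)$$
belong to $\mcs(\alpha/N,N^2)$ and have no frequency in common. Their values at $n\in\Z^2$ differ only if $n_1$ is an odd multiple of $L$ and $n_2$ is an odd multiple of $L/2$. Then $|n|\ge\sqrt5L/2>N$. Hence $f$ and $g$ have exactly the same samples.
\end{example}

\end{document}
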